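\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Olog}{\tilde{\mathcal{O}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nL}[1]{\lVert #1\rVert_{\Lambda^{-1}}}
\newcommand{\eps}{\epsilon}

\title{Minimax Regret in Polynomial Time for\\ Reinforcement Learning with Trajectory Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
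\maketitle

\begin{abstract}
Under trajectory feedback, an agent sees the states and actions of each episode but only the sum of its rewards. We give a polynomial-time algorithm for this problem whose regret is $\Olog(H\sqrt{SAK}+H^2S^2A)$ over $K$ episodes of length $H$, with $S$ states, $A$ actions, unknown transitions, and any sequence of initial states fixed in advance. The leading term is minimax optimal up to a logarithmic factor, even among agents that see every reward. The tractable algorithm of Efroni, Merlis and Mannor has regret $\Olog(S^2A^{3/2}H^{3/2}\sqrt K)$. The best later rate, $\Olog(\sqrt{SAH^3K})$, was obtained for time-dependent models, asymptotically and with no known efficient implementation; our algorithm attains that rate for those models too. The main tool is a reward shaping that turns the least-squares uncertainty of a trajectory into a sum of per-step bonuses. We also show that, for $S\ge H$, knowing the transitions does not improve the minimax rate.
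\end{abstract}

\section{Introduction}

Most regret guarantees in Reinforcement Learning (RL) assume that each action is followed by its own reward. Often, only the episode as a whole can be graded. Two examples illustrate this.

\smallskip
\emph{(i) A tutoring system selects a sequence of exercises. Their combined effect is measured by one exam, since testing the student after each exercise would disrupt the course.}

\smallskip
\emph{(ii) A production line chooses a setting at each of its stations. The defects that accumulate along the line are counted once, when the finished item is inspected.}
\smallskip

\citet{efroni} modeled such problems as \emph{RL with trajectory feedback}. Their main theorem gives a tractable algorithm with regret $\Olog(S^2A^{3/2}H^{3/2}\sqrt K)$ when $SA\ge H$. In the same time-independent model, the optimal regret with per-step rewards is $\tilde\Theta(H\sqrt{SAK})$ for large $K$ \citep{azar,domingues}. \citet{zhang25} narrowed the gap with an asymptotic bound of $\Olog(\sqrt{SAH^3K})$, which is optimal when the model may vary with the time-step. To our knowledge, no polynomial-time algorithm has reached the optimal rate in either model.

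The obstacle is that least squares measures uncertainty by a norm of the visit counts of an entire trajectory. This norm is not additive over time, so dynamic programming cannot maximize it. Bounding it by the uncertainties of the individual rewards does not help, because those rewards may not be identifiable at all.

In this paper we remove the obstacle. After describing the setting (Section~\ref{sec:setup}), we show that shaping the reward by the expected future visits of a policy gives per-step bonuses that bound the estimation error on \emph{every} trajectory and are small on the trajectories of \emph{that} policy (Section~\ref{sec:shaping}). The bonuses therefore depend on the policy being chosen. In Section~\ref{sec:planning} we compute a mixture of policies that is nearly optimal, on average, for its own bonuses. Section~\ref{sec:main} builds the learning algorithm from these two steps and states its guarantee, together with a matching lower bound. Table~\ref{tab} lists the results, and Section~\ref{sec:discussion} relates them to earlier work.

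\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
Result & Transitions & Polynomial time & Regret\\\hline\hline
\citet{efroni}, OFUL & known & not known & $SAH\sqrt K$\\
\citet{efroni}, UCBVI-TS & unknown & yes & $S^2A^{3/2}H^{3/2}\sqrt K$\\
Theorem~\ref{thm:main}(i) & unknown & yes & $H\sqrt{SAK}$\\
Theorem~\ref{thm:main}(ii), adaptive initial states & unknown & yes & $SAH\sqrt K$\\
Theorem~\ref{thm:lower}, lower bound for $S\ge H$ & known & -- & $H\sqrt{SAK}$\\\hline
\citet{lancewicki} & unknown & yes & $H^3S\sqrt{AK}$\\
\citet{zhang25} & unknown & not known & $H^{3/2}\sqrt{SAK}$\\
Corollary~\ref{cor:inhom} & unknown & yes & $H^{3/2}\sqrt{SAK}$\\\hline
\end{tabular}
\caption{Leading terms of the regret, without logarithmic factors. The upper block concerns time-independent models and the lower block time-dependent ones. The bounds of \citet{efroni} allow adaptive initial states, and that of \citet{lancewicki} allows adversarial rewards.}
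\label{tab}
\end{table}

\section{Notations and Definitions}\label{sec:setup}

A Markov Decision Process (MDP) has $S$ states, $A\ge2$ actions, horizon $H$ and a time-independent kernel $P$. The reward of a pair $(s,a)$ is a random variable in $[0,1]$ with mean $r(s,a)$. We let $\Gamma$ be a known upper bound on the support size of every $P(\cdot\mid s,a)$. The choice $\Gamma=S$ is always valid.

A policy is Markov and may be randomized; it takes action $a$ in state $s$ at step $h$ with probability $\pi_h(a\mid s)$. A trajectory is a sequence $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, and its visit vector is
\[
\phi(\tau)=\sum_{h=1}^H e_{s_h,a_h}\in\R^{SA},
\]
where the $e_{s,a}$ are the standard basis vectors. For an initial state $s_1$ that is clear from the context, $\E_{p,\pi}$ denotes expectation over the trajectory generated by a kernel $p$ and a policy $\pi$. For a reward function $f$, which may depend on the step and on the next state, put
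\[
V^\pi(p,f)=\E_{p,\pi}\sum_{h=1}^H f_h(s_h,a_h,s_{h+1}).
\]
The value functions of the true MDP are $V_h^\pi$ and $V_h^*$, and the \emph{gap} of $\pi$ is $g(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$.

\paragraph{Interaction Model.}
We use the model of \citet{efroni}. In episode $k$ the agent sees $s_1^k$ and plays a policy $\pi_k$. It observes the trajectory $\tau_k$ and the \emph{score} $\hat V_k$, which is the sum of the $H$ rewards. Given the past and $\tau_k$, these rewards are independent draws from the reward distributions of the visited pairs. Hence $\eta_k=\hat V_k-\phi(\tau_k)^Tr$ is conditionally centered and $\sqrt{H/4}$-sub-Gaussian. The regret is
\[
\Reg(K)=\sum_{k=1}^K\bigl(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\bigr).
\]
The initial states are \emph{oblivious} if they form an arbitrary sequence fixed before the interaction. By conditioning, this includes independent draws from a distribution. They are \emph{adaptive} if $s_1^k$ may depend on the past. The $\sigma$-field $\F_{k-1}$ is generated by the first $k-1$ episodes and $s_1^k$.

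\paragraph{Notations.}
We write $\|x\|_M=\sqrt{x^TMx}$, $x\vee y=\max\{x,y\}$ and $pU(s,a)=\sum_{s'}p(s'\mid s,a)U(s')$. The variance of $U$ under $p(\cdot\mid s,a)$ is $\Var_pU(s,a)$. The symbol $\Ocal$ hides absolute constants, and $\Olog$ also hides logarithmic factors. Running time is counted in arithmetic operations on real numbers, including square roots.

\section{From Least-Squares Estimation to Per-Step Bonuses}\label{sec:shaping}

Given a data set $\D$ of episodes, the regularized least-squares estimator is
\begin{equation}\label{eq:ls}
\hat r=\Lambda^{-1}\sum_{l\in\D}\phi(\tau_l)\hat V_l,\qquad
\Lambda=\lambda I+\sum_{l\in\D}\phi(\tau_l)\phi(\tau_l)^T .
\end{equation}
Its error in a direction $x$ is bounded by $\beta\nL{x}$ for a suitable confidence radius $\beta$. We look for polynomially many directions that together control all trajectories.

Fix a kernel $p$ and a policy $\pi$. Define $\Phi^\pi_{H+1}=0$ and
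\[
\Phi_h^\pi(s)=\E_{p,\pi}\Bigl[\sum_{t=h}^H e_{s_t,a_t}\Bigm| s_h=s\Bigr],\qquad
\psi_h^\pi(s,a,s')=e_{s,a}+\Phi^\pi_{h+1}(s')-\Phi^\pi_h(s).
\]
Backward recursion computes these vectors at all states, and $\|\psi_h^\pi\|_1\le2H$. Every trajectory, whichever policy and kernel produced it, satisfies
\begin{equation}\label{eq:telescope}
\phi(\tau)-\Phi_1^\pi(s_1)=\sum_{h=1}^H\psi_h^\pi(s_h,a_h,s_{h+1}).
\end{equation}

An error in direction $\psi$ can be bounded partly by the data and partly by the constraint $r\in[0,1]^{SA}$. The best such bound is
\[
N(\psi)=\min_{x\in\R^{SA}}\bigl\{\beta\nL{x}+\|\psi-x\|_1\bigr\}.
\]
Given a tolerance $\zeta>0$, let $x_h^\pi(s,a,s')$ solve this problem for $\psi=\psi^\pi_h(s,a,s')$ to additive accuracy $\zeta$. All approximate minimizers in this paper are computed by the deterministic method of Fact~\ref{fact:ellipsoid}. The \emph{shaped bonus} of $\pi$ is the function of $(h,s,a,s')$ given by
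\begin{equation}\label{eq:bonus}
b_h^\pi=\beta\nL{x_h^\pi}+\|\psi_h^\pi-x_h^\pi\|_1\le N(\psi_h^\pi)+\zeta\le 2H+\zeta .
\end{equation}
It depends on the trajectories in $\D$ but not on their scores.

Finally, given a finite set $\X$ of directions, let $\tilde r$ solve
\begin{equation}\label{eq:fit}
\min_{\theta\in[0,1]^{SA}}\ \max_{x\in\X}\ \bigl\{|x^T(\theta-\hat r)|-\beta\nL{x}\bigr\}
\end{equation}
to additive accuracy $\zeta$. This is a polyhedral estimate in the sense of \citet{juditsky}.

\begin{proposition}[Error on Every Trajectory]\label{prop:path}
Suppose that $|x^T(\hat r-r)|\le\beta\nL{x}$ for all $x\in\X$, and that $\X$ contains all the vectors $x^\pi_h(s,a,s')$. Then every trajectory satisfies
\[
\bigl|(\phi(\tau)-\Phi_1^\pi(s_1))^T(\tilde r-r)\bigr|\le H\zeta+2\sum_{h=1}^H b_h^\pi(s_h,a_h,s_{h+1}).
\]
\end{proposition}

\begin{proof}
The objective in \eqref{eq:fit} is nonpositive at $r$, so it is at most $\zeta$ at $\tilde r$. Thus $|x^T(\tilde r-r)|\le2\beta\nL{x}+\zeta$ for $x\in\X$. Since $\|\tilde r-r\|_\infty\le1$, we get $|(\psi^\pi_h)^T(\tilde r-r)|\le2b^\pi_h+\zeta$. Now sum over $h$ using \eqref{eq:telescope}.
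\end{proof}

The offset $\Phi_1^\pi(s_1)^T(\tilde r-r)$ is common to all trajectories from $s_1$, so it does not affect comparisons between policies. The next lemma is the key step. It says that a policy with a large bonus of its own must generate informative trajectories.

\begin{lemma}[Shaping Lemma]\label{lem:shaping}
For every $\gamma>0$,
\[
V^\pi(p,b^\pi)\le H\zeta+\frac{\beta^2H}{4\gamma}+\E_{p,\pi}\min\bigl\{2H^2,\ \gamma\nL{\phi(\tau)}^2\bigr\}.
\]
\end{lemma}

\begin{proof}
Write $\E=\E_{p,\pi}$, $\phi=\phi(\tau)$ and $\mathcal G_h=\sigma(s_1,a_1,\dots,s_h)$. By the Markov property, $\E[\phi\mid\mathcal G_h]=\sum_{t<h}e_{s_t,a_t}+\Phi^\pi_h(s_h)$. Therefore
\[
\psi_h:=\psi^\pi_h(s_h,a_h,s_{h+1})=\E[\phi\mid\mathcal G_{h+1}]-\E[\phi\mid\mathcal G_h].
\]
Let $E$ be the event $\gamma\nL{\phi}^2\le2H^2$. Let $\xi_h$ and $\xi'_h$ be the corresponding martingale increments of $\phi\one_E$ and $\phi\one_{E^c}$, so that $\psi_h=\xi_h+\xi_h'$. Then
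\[
N(\psi_h)\le\beta\nL{\xi_h}+\|\xi'_h\|_1\le\frac{\beta^2}{4\gamma}+\gamma\nL{\xi_h}^2+\|\xi_h'\|_1 .
\]
Martingale increments are orthogonal, so $\sum_h\E\nL{\xi_h}^2\le\E[\nL{\phi}^2\one_E]$. By Jensen's inequality, $\E\|\xi_h'\|_1\le2\E\|\phi\one_{E^c}\|_1=2H\Pr(E^c)$. Summing over $h$ and using \eqref{eq:bonus} proves the claim.
\end{proof}

\paragraph{Relation to Reward Shaping and Advantage Estimation.}
Identity \eqref{eq:telescope} is potential-based shaping \citep{ng}, with the successor representation \citep{dayan} as the potential. That total scores reveal the advantages of the executed policy underlies the importance-weighted estimators of \citet{lancewicki}, \citet{maiti} and \citet{ito}. In offline RL, \citet{jia} transfer trajectory-level errors between Markov policies using only state-action coverage. Here we use this structure inside least squares, where the noise has scale $\sqrt H$ and all time-steps share the same $SA$ parameters.

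\section{Planning with Policy-Dependent Bonuses}\label{sec:planning}

To use both results of Section~\ref{sec:shaping}, we would like a policy that is optimal for a reward containing its own bonus. This is a fixed-point problem. The regret analysis needs optimality only on average over a distribution of policies, and that relaxation is tractable.

\begin{lemma}[Self-Consistent Mixture]\label{lem:plan}
Fix $p$, $s_1$, $B\ge1$ and $\eps\in(0,H]$, and let $d=SAH$. Suppose that each policy $\pi$ is assigned a reward function $f^\pi$ with values in $[0,B]$. A deterministic procedure evaluates this assignment at most $M=\lceil4d^2\log(8d^2HB/\eps)\rceil$ times, performs $\mathrm{poly}(M)$ further operations, and returns at most $M$ policies $\pi^m$ with probabilities $\mu_m$ such that
\[
\sum_m\mu_mV^{\pi}(p,f^{\pi^m})\le\sum_m\mu_mV^{\pi^m}(p,f^{\pi^m})+\eps\qquad\text{for every policy }\pi .
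\]
\end{lemma}

This is an expected variational inequality \citep{evi}, and we solve it by the ``ellipsoid against hope'' method of \citet{papadimitriou}. Appendix~\ref{app:plan} gives a direct proof in which the cutting planes are advantage functions.

\section{Layered Least Squares for RL with Trajectory Feedback}\label{sec:main}

\subsection{The Algorithm and Its Guarantee}

Algorithm~\ref{alg} keeps a separate data set $\D_j$ for each accuracy $\eps_j=H2^{-j}$. At level $j$, let $n(s,a)$ be the visit counts in $\D_j$, and let $\bar P$ be the empirical kernel of $\D_j$, taken to be uniform at unvisited pairs. Uncertainty about the transitions is handled by the bonus
\begin{equation}\label{eq:count}
c(s,a)=H\min\Bigl\{1,\ \frac{\kappa_j}{n(s,a)\vee1}\Bigr\},\qquad \kappa_j=(5\cdot2^j+\Gamma)L,\qquad L=5\log\frac{4SAHK}{\delta}.
\end{equation}

Level $j$ plans with the reward estimate of level $j-1$ and with its own bonuses. If the resulting mixture collects a large bonus, it is played and the episode joins $\D_j$. Otherwise level $j$ passes a better estimate to level $j+1$. With oblivious initial states, the scores in $\D_j$ never influence which trajectories enter $\D_j$. This device, due to \citet{auer} and \citet{chu}, permits a radius $\beta$ with no factor $\sqrt{SA}$.

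\begin{algorithm}[t]
\caption{Layered Least Squares with Shaped Bonuses}\label{alg}
\begin{algorithmic}
\STATE \textbf{Require:} $K$, $\delta\in(0,1)$, $\Gamma$, and $\nu\in\{1,SA\}$
\STATE \textbf{Set:} $C=1500$, $\lambda=H/(SA)$, $\beta=2\sqrt{\nu HL}$, $\eps_j=H2^{-j}$, $\zeta_j=\eps_j/(4CH)$,
\STATE \qquad $J=\min\{j\ge1:\eps_j\le HL\sqrt{\nu SA/K}\}$
\STATE \textbf{Initialize:} $\D_1=\dots=\D_J=\emptyset$
\FOR{$k=1,\dots,K$}
\STATE Observe $s_1=s_1^k$ and set $\tilde r_0=0$
\FOR{$j=1,\dots,J$}
\STATE Compute $n,\bar P,\Lambda,c$ from $\D_j$; define $x^\pi,b^\pi$ as in \eqref{eq:bonus} with $p=\bar P$ and $\zeta=\zeta_j$
\STATE Obtain $(\mu_m,\pi^m)_m$ from Lemma~\ref{lem:plan} with $\bar P$, $\eps_j$, $B=5CH$ and $f^\pi=\tilde r_{j-1}+C(c+b^\pi)$
\STATE Set $w=C\sum_m\mu_mV^{\pi^m}(\bar P,c+b^{\pi^m})$ and $\X=\{x_h^{\pi^m}(s,a,s')\}_{m,h,s,a,s'}$
\IF{$w>\eps_j$ or $j=J$}
\STATE Draw $m\sim\mu$, then draw the actions $\pi_k(s,h)\sim\pi^m_h(\cdot\mid s)$ independently for all $(s,h)$
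\STATE Play $\pi_k$, add $(\tau_k,\hat V_k)$ to $\D_j$, set $j_k=j$, and go to the next episode
\ENDIF
\STATE Compute $\hat r$ from $\D_j$ by \eqref{eq:ls}, and $\tilde r_j$ by \eqref{eq:fit} with tolerance $\zeta_j$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance Guarantee]\label{thm:main}
Let $\delta\in(0,1)$ and $L=5\log(4SAHK/\delta)$. Algorithm~\ref{alg} uses $\mathrm{poly}(S,A,H,L)$ operations per episode, and the following bounds hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] For oblivious initial states and $\nu=1$,
\[
\Reg(K)\le\Ocal\bigl(H\sqrt{SAK}\,L+H^2\Gamma SA\,L^3\bigr).
\]
\item[(ii)] For adaptive initial states and $\nu=SA$,
\[
\Reg(K)\le\Ocal\bigl(SAH\sqrt{K}\,L+H^2\Gamma SA\,L^3\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We show by induction on $j$ that, up to a common offset, $\tilde r_j$ misjudges each policy $\pi$ by at most $g(\pi)/8+\eps_j$. Given this for $j-1$, Lemma~\ref{lem:plan} has two consequences. Comparison with an optimal policy shows that the mixture has gap $\Ocal(\eps_j+w)$. If $w\le\eps_j$, comparison with an arbitrary $\pi$ shows that $\pi$ collects a bonus of $\Ocal(g(\pi)+\eps_j)/C$, and Proposition~\ref{prop:path} then completes the induction. By Lemma~\ref{lem:shaping} and a potential argument, the values $w>\eps_j$ at level $j$ sum to $\Olog(\nu H^2SA/\eps_j+H^2\Gamma SA)$. The choice of $J$ balances this against $K\eps_J$. The full proof is in Appendix~\ref{app:main}.
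\end{proof}

With $\Gamma=S$, bound (i) is $\Olog(H\sqrt{SAK})$ once $K\ge H^2S^3A$. Restarting the algorithm on blocks of length $2^i$, $i\ge1$, with confidence $\delta/(2i^2)$, gives both bounds for all $K$ simultaneously, up to logarithmic factors.

A time-dependent MDP is a time-independent MDP on the $SH$ pairs $(s,h)$ in which each state-action pair has at most $S$ successors. Theorem~\ref{thm:main}(i) therefore gives the following.

\begin{corollary}[Time-Dependent Models]\label{cor:inhom}
If the rewards and transitions may depend on $h$ and the initial states are oblivious, a polynomial-time algorithm has regret $\Olog(\sqrt{SAH^3K}+H^3S^2A)$ with probability at least $1-\delta$.
\end{corollary}

\subsection{A Lower Bound with Known Model}

The leading terms of Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:inhom} match the lower bounds for per-step feedback \citep{domingues}. Those lower bounds come from learning the transitions. Under trajectory feedback, learning the rewards alone is already as hard.

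\begin{theorem}[Lower Bound with Known Model]\label{thm:lower}
Let $S\ge H\ge2$ and $K\ge SA$. There are a deterministic kernel and a sequence of initial states, both known to the agent, such that every algorithm has $\E\,\Reg(K)\ge H\sqrt{SAK}/200$ for some Bernoulli rewards.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, is a standard testing argument for many bandit problems that share one observation. \citet{efroni} asked whether the minimax regret with a known model is $SA\sqrt{HK}$, as for unstructured linear bandits. For $S\ge H$, oblivious initial states and large $K$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that it is $\tilde\Theta(H\sqrt{SAK})$, which is smaller by a factor $\sqrt{SA/H}$.

\section{Discussion and Conclusions}\label{sec:discussion}

We showed that the optimal regret rate of tabular RL can be reached in polynomial time from one score per episode. Relative to the main theorem of \citet{efroni}, the leading term improves by a factor $S^{3/2}A\sqrt H$ for oblivious initial states and by $S\sqrt{AH}$ for adaptive ones. In particular, the extra factor $\sqrt S$ that they incur for unknown transitions, and ask about, can be removed.

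The closest work is \citet{zhang25}, who first showed that trajectory feedback need not affect the leading term of the regret. They sharpen the reward confidence region with linear-bandit techniques and explore with a reference transition model. Our contributions relative to theirs are polynomial running time, a lower-order term that is polylogarithmic in $K$, and a further factor $\sqrt H$ for time-independent models. For a known model, \citet{du} improve the bound of \citet{efroni} by $\sqrt H$ through experimental design; the resulting rate is better than ours when $H>SA$. Efficient algorithms are known for linear MDPs \citep{cassel,liu} and for adversarial losses \citep{cohen,lancewicki,ito}. A worst-case guarantee for the adversarial problem cannot yield our rates, since \citet{lancewicki} prove a lower bound of $\Omega(H^2\sqrt{SAK})$ for it.

Two more borrowed ideas deserve mention. A transition bonus proportional to $1/n$ was introduced by \citet{lee}. It suits our setting because it requires no estimate of $V_h^*$, which the scores may not identify. Allowing the estimation error of a policy to grow with its gap, instead of eliminating policies, comes from contextual bandits \citep{agarwal}.

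Three questions remain. Our lower-order term $H^2S^2A$ also appears in the per-step bound of \citet{azar}, but the best per-step bounds have $HS^2A$ \citep{zhang21,lee}. For adaptive initial states, a factor $\sqrt{SA}$ separates our upper and lower bounds; in general linear contextual bandits, adaptive contexts are provably harder than oblivious ones \citep{jin}. Finally, our running time is a polynomial of high degree, and a practical planner for shaped bonuses would be valuable.

\appendix

\section{Nomenclature}

A \emph{pass} $(k,j)$ is an execution of the inner loop of Algorithm~\ref{alg} at level $j$ in episode $k$. The symbols $n,\bar P,\Lambda,\hat r,c,\mu,\pi^m,w,\X$ refer to the pass under discussion, and expectations start from $s_1=s_1^k$. Inside a sum over $h$, functions are evaluated along the trajectory. We also use the following.
\begin{itemize}
\item $d=SAH\ge2$. Note that $L\ge10$ and $e^{-L}\le\delta/(1024\,d^5K^5)$.
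\item $D^2(s,a)=\sum_{s'}\bigl(\sqrt{\bar P(s'\mid s,a)}-\sqrt{P(s'\mid s,a)}\bigr)^2\le2$.
\item $u(\pi)=V^\pi(\bar P,c)$, $\ u(\mu)=\sum_m\mu_mu(\pi^m)$ and $g(\mu)=\sum_m\mu_mg(\pi^m)$.
\item $I(\tau)=\min\{1,\nL{\phi(\tau)}^2\}+\min\bigl\{1,\sum_h\frac1{n(s_h,a_h)\vee1}\bigr\}\in[0,2]$.
\item $I_k=I(\tau_k)$, with $\Lambda$ and $n$ taken from the pass $(k,j_k)$, before the episode is added.
\end{itemize}
By the minimality of $J$, either $J=1$ or
\begin{equation}\label{eq:J}
2^J\le\frac2L\sqrt{\frac K{\nu SA}} .
\end{equation}
In both cases $2^J\le2\sqrt K$, and so $J\le\min\{K,L\}$.

\section{The Self-Consistent Mixture}\label{app:plan}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Let $q^\pi(h,s,a)=\Pr_{p,\pi}(s_h=s,a_h=a)$. These occupancy measures form a compact convex set $\mathcal Q\subset[0,1]^d$. Put $\rho=\eps/(2dHB)\le1$. Starting from the ball of radius $2d$ around the origin of $\R^d$, perform $M$ steps of the ellipsoid method (Fact~\ref{fact:ellipsoid}). At a center $v$, keep the half-space $\{y:G^T(y-v)\ge0\}$, where $G$ is chosen as follows.
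\begin{itemize}
\item If some coordinate $v_i$ is nonpositive, take $G=e_i$. This cut keeps every $y\ge0$.
\item Otherwise, record a new policy $\pi^m_h(a\mid s)=v(h,s,a)/\sum_{a'}v(h,s,a')$. Let $Q_h$ and $V_h$ be its action-value and value functions for the kernel $p$ and the reward $f^{\pi^m}$. Take $G=G^m$, where $G^m(h,s,a)=Q_h(s,a)-V_h(s)$.
\end{itemize}
In the second case $\|G^m\|_1\le dHB$. Also $(G^m)^Tv=0$, because $\sum_a\pi^m_h(a\mid s)G^m(h,s,a)=0$ for every $(h,s)$. Telescoping $V_h$ along a trajectory of any policy $\pi$ gives
\begin{equation}\label{eq:pdl}
(G^m)^Tq^\pi=V^\pi(p,f^{\pi^m})-V^{\pi^m}(p,f^{\pi^m}).
\end{equation}
If $G^m=0$ at some step, return $\pi^m$ alone, which suffices by \eqref{eq:pdl}.

Otherwise, since $M\ge4d^2\log(4d/\rho)$, the last ellipsoid has volume at most $(4d)^de^{-M/(2d+2)}<\rho^d$. Fix $q\in\mathcal Q$. The cube $q+[0,\rho]^d$ lies in the first ellipsoid and has volume $\rho^d$, so one of its points $y$ violates some cut. As $y\ge0$, that cut is of the second kind. Thus $(G^m)^Ty<0$ for some $m$, and $(G^m)^Tq\le\rho\|G^m\|_1\le\eps/2$. The minimax theorem now yields
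\[
\min_\mu\max_{q\in\mathcal Q}\sum_m\mu_m(G^m)^Tq=\max_{q\in\mathcal Q}\min_m\,(G^m)^Tq\le\eps/2 .
\]
The inner maximum on the left is convex in $\mu$, and dynamic programming gives its value and a subgradient. Minimize it over the simplex to accuracy $\eps/2$ by Fact~\ref{fact:ellipsoid}. By \eqref{eq:pdl}, the resulting $\mu$ has the required property.
\end{proof}

\section{Analysis of Layered Least Squares}\label{app:main}

\subsection{The Good Event}

Let $\mathbb G$ be the intersection of the following four events.
\begin{itemize}
\item[$E^r$:] In every pass, $|x^T(\hat r-r)|\le\beta\nL{x}$ for all $x\in\X$.
\item[$E^p$:] In every pass, for all $h$ and at every pair $(s,a)$,
\[
D^2\le\frac{\Gamma L}{n\vee1},\qquad
|(\bar P-P)V^*_{h+1}|\le\sqrt{\frac{2L\Var_{\bar P}V^*_{h+1}}{n\vee1}}+\frac{3HL}{n\vee1}.
\]
\item[$E^I$:] For every $j$, $\ \sum_{k:j_k=j}\E[I_k\mid\F_{k-1}]\le16SAL$.
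\item[$E^g$:] $\Reg(K)\le\sum_k\E[g(\pi_k)\mid\F_{k-1}]+H\sqrt{2KL}$.
\end{itemize}

\begin{lemma}\label{lem:good}
In both cases of Theorem~\ref{thm:main}, $\Pr(\mathbb G)\ge1-\delta$.
\end{lemma}

\begin{proof}
\textbf{The event $E^r$, oblivious case.} Realize the interaction with independent random seeds $\omega_{i,k}$ and $\omega'_{i,k}$, for $i\le J$ and $k\le K$. If $j_k=i$, then $\omega_{i,k}$ is used to draw the policy and the trajectory, and $\omega'_{i,k}$ is used to draw the rewards given the trajectory. Fix $j$, and let $\mathcal H_j$ be generated by all $\omega_{i,k}$ with $i\le j$ and all $\omega'_{i,k}$ with $i<j$.

We claim that, at the start of each episode, the sets $\D_1,\dots,\D_{j-1}$ and the episode indices and trajectories in $\D_j$ are $\mathcal H_j$-measurable. Assume this for episode $k$. The passes at levels below $j$ use only $\D_1,\dots,\D_{j-1}$ and the nonrandom state $s_1^k$. Up to and including its test, pass $(k,j)$ uses in addition only the trajectories in $\D_j$. Hence the event that this pass occurs, its set $\X$, and the events $\{j_k=i\}$ for $i\le j$ are $\mathcal H_j$-measurable. If $j_k\le j$, so is $\tau_k$. If $j_k<j$, so is $\hat V_k$. If $j_k>j$, none of the first $j$ data sets changes. The claim follows by induction.

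Consequently, given $\mathcal H_j$, the matrix $\Lambda$ and the set $\X$ of pass $(k,j)$ are fixed. The noises $\eta_l$, $l\in\D_j$, depend on distinct seeds $\omega'_{j,l}$, so they are conditionally independent, centered and $\sqrt{H/4}$-sub-Gaussian. For $x\in\X$,
\[
x^T(\hat r-r)=\sum_{l\in\D_j}\bigl(x^T\Lambda^{-1}\phi(\tau_l)\bigr)\eta_l-\lambda x^T\Lambda^{-1}r .
\]
The squared coefficients of the $\eta_l$ sum to at most $\nL{x}^2$. The first term is therefore at most $\sqrt{HL/2}\,\nL{x}$ in absolute value, except with probability $2e^{-L}$. The second is at most $\sqrt{\lambda}\|r\|_2\nL{x}\le\sqrt H\nL{x}$ in absolute value. Together they are at most $\beta\nL{x}$.

Since $\eps_j\ge H/(2\sqrt K)$, a pass produces at most $\lceil4d^2\log(80Cd^2H\sqrt K)\rceil\le40d^3K$ policies. Each contributes $HS^2A\le d^2$ directions, and there are at most $K^2$ passes. So $E^r$ fails with probability at most $80d^5K^3e^{-L}$.

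\textbf{The event $E^r$, adaptive case.} For each $j$, apply Fact~\ref{fact:ls}(a) with $\delta'=e^{-L}$ to the covariates $\phi(\tau_k)\one\{j_k=j\}$, in the filtration that reveals each trajectory before its score. As $\log(1+KH^2/\lambda)\le L$, it gives $\|\hat r-r\|_\Lambda\le\sqrt{SAHL/2}+\sqrt H\le\beta$ at all times. By Cauchy--Schwarz, $E^r$ fails with probability at most $Je^{-L}$.

\textbf{The event $E^p$.} Both inequalities are trivial when $n=0$. The level of an episode is chosen before it is played. We may therefore realize the successive transitions from $(s,a)$ recorded in $\D_j$ as an initial segment of an i.i.d.\ sequence. Fix $j,s,a$ and a sample size $1\le n\le KH$. If a next state has probability $q$ and empirical frequency $\hat q$, the Chernoff bound gives
\[
(\sqrt{\hat q}-\sqrt q)^2\le\mathrm{kl}(\hat q,q)\le L/n
\]
except with probability $2e^{-L}$. Here $\mathrm{kl}$ is the Bernoulli relative entropy, which dominates the squared Hellinger distance. Summing over the support gives the first inequality. The second is Fact~\ref{fact:bernstein}. A union bound shows that $E^p$ fails with probability at most $JSA\cdot KH(2S+3H)e^{-L}\le5d^2K^2e^{-L}$.

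\textbf{The event $E^I$.} A random variable $X\in[0,1]$ satisfies $\E e^{-X}\le e^{-\E X/2}$. Let $X_k=I_k\one\{j_k=j\}/2$. Then $\exp\sum_{l\le k}\bigl(\E[X_l\mid\F_{l-1}]/2-X_l\bigr)$ is a supermartingale. Since $j_k$ is $\F_{k-1}$-measurable, Markov's inequality and Lemma~\ref{lem:potential} give
\[
\sum_{k:j_k=j}\E[I_k\mid\F_{k-1}]\le2\sum_{k:j_k=j}I_k+4L\le16SAL
\]
except with probability $e^{-L}$. So $E^I$ fails with probability at most $Je^{-L}$.

\textbf{The event $E^g$.} By the Azuma--Hoeffding inequality, it fails with probability at most $e^{-L}$.

The failure probabilities sum to at most $87d^5K^3e^{-L}\le\delta$.
\end{proof}

\subsection{Values in the Empirical Model}

\begin{lemma}\label{lem:model}
On $\mathbb G$, the following hold in every pass at level $j$ and for every policy $\pi$.
\begin{enumerate}
\item[(a)] If $Y$ is a function of the trajectory with values in $[0,2H]$, then each of $\E_{P,\pi}Y$ and $\E_{\bar P,\pi}Y$ is at most twice the other plus $72u(\pi)$.
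\item[(b)] $\frac12g(\pi)-40u(\pi)-\eps_j\le V_1^*(s_1)-V^\pi(\bar P,r)\le2g(\pi)+40u(\pi)+\eps_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bar\E=\E_{\bar P,\pi}$, $u=u(\pi)$, $g=g(\pi)$ and $\eps=\eps_j$. By $E^p$ and \eqref{eq:count}, $D^2\le2c/H$. Hence
\begin{equation}\label{eq:Z}
\bar\E\sum_hD^2\le2u/H .
\end{equation}
Part (a) now follows from Lemma~\ref{lem:change} with $p=\bar P$ and $p'=P$.

For (b), let $\Delta_h(s,a)=V_h^*(s)-r(s,a)-PV^*_{h+1}(s,a)\ge0$ and $W_h=V_h^*-V_h^\pi\in[0,H]$. Then $W_{H+1}=0$ and
\begin{equation}\label{eq:W}
W_h(s)=\sum_a\pi_h(a\mid s)\bigl(\Delta_h+PW_{h+1}\bigr)(s,a).
\end{equation}
Define
\[
\bar g=\bar\E\sum_h\Delta_h,\qquad T^*=\bar\E\sum_h|(\bar P-P)V^*_{h+1}|,\qquad T=\bar\E\sum_h|(\bar P-P)W_{h+1}|.
\]
Telescoping $V^*_h$ and $W_h$ under $\bar\E$ gives
\begin{equation}\label{eq:two}
|V_1^*(s_1)-V^\pi(\bar P,r)-\bar g|\le T^*,\qquad|g-\bar g|\le T .
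\end{equation}

\textbf{Bounding $T^*$.} By $E^p$, the AM--GM inequality and $\eps\le H$,
\[
|(\bar P-P)V^*_{h+1}|\le\frac{\eps}{4H^2}\Var_{\bar P}V^*_{h+1}+\frac{5H^2L}{\eps(n\vee1)} .
\]
The last term is at most $H\kappa_j/(n\vee1)$, and the left side is at most $H$. So the last term may be replaced by $c$. The functions $U_h=H-V_h^*$ satisfy $U_h(s)\le PU_{h+1}(s,a)$ for every $a$. Lemma~\ref{lem:variance}, with $p=\bar P$ and $\ell_h=|(\bar P-P)V^*_{h+1}|$, gives $\bar\E\sum_h\Var_{\bar P}V^*_{h+1}\le H^2+2HT^*$. Therefore $T^*\le\eps/4+T^*/2+u$, that is,
\[
T^*\le\eps/2+2u .
\]

\textbf{Bounding $T$.} Apply the identity $P-\bar P=2\sqrt{\bar P}\,(\sqrt P-\sqrt{\bar P})+(\sqrt P-\sqrt{\bar P})^2$ to the centered function $W_{h+1}-\bar PW_{h+1}(s,a)$. By Cauchy--Schwarz and AM--GM,
\[
|(\bar P-P)W_{h+1}|\le2D\sqrt{\Var_{\bar P}W_{h+1}}+HD^2\le\frac{\Var_{\bar P}W_{h+1}}{8H}+9HD^2 .
\]
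By \eqref{eq:W}, Lemma~\ref{lem:variance} applies with $U_h=W_h$ and $\ell_h=\Delta_h+|(\bar P-P)W_{h+1}|$. It gives $\bar\E\sum_h\Var_{\bar P}W_{h+1}\le2H(\bar g+T)$. With \eqref{eq:Z} we get $T\le(\bar g+T)/4+18u$, so $T\le\bar g/3+24u$.

The second inequality in \eqref{eq:two} now yields $\frac34g-18u\le\bar g\le\frac32g+36u$. Substituting this and the bound on $T^*$ into the first inequality proves (b).
\end{proof}

\subsection{Accuracy Across Levels}

Fix an episode. Call $\theta\in[0,1]^{SA}$ \emph{$\eps$-accurate} if there is a number $z\in[-H,H]$ such that
\[
\E_{P,\pi}\bigl|\phi(\tau)^T(\theta-r)-z\bigr|\le g(\pi)/8+\eps\qquad\text{for every policy }\pi .
\]
The quantity inside the expectation always lies in $[0,2H]$.

\begin{lemma}\label{lem:induction}
On $\mathbb G$, every pass at level $j$ satisfies $g(\mu)\le44\eps_j+8w$. If the pass computes $\tilde r_j$, then $\tilde r_j$ is $\eps_j$-accurate.
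\end{lemma}

\begin{proof}
We use induction on $j$ within the episode. The vector $\tilde r_0=0$ is $\eps_0$-accurate with $z=0$, since $\eps_0=H$. Let $\eps=\eps_j$, and suppose that $\tilde r_{j-1}$ is $2\eps$-accurate with offset $z$. By Lemma~\ref{lem:model}(a),
\[
|V^\pi(\bar P,\tilde r_{j-1})-V^\pi(\bar P,r)-z|\le g(\pi)/4+4\eps+72u(\pi).
\]
Let $v=V_1^*(s_1)+z$. Combining this with Lemma~\ref{lem:model}(b) gives, for every $\pi$,
\begin{equation}\label{eq:sandwich}
\tfrac14g(\pi)-112u(\pi)-5\eps\le v-V^\pi(\bar P,\tilde r_{j-1})\le\tfrac94g(\pi)+112u(\pi)+5\eps .
\end{equation}

By \eqref{eq:bonus} and \eqref{eq:count}, each $f^\pi$ takes values in $[0,5CH]$, so Lemma~\ref{lem:plan} applies. With $\bar b(\pi)=\sum_m\mu_mV^\pi(\bar P,b^{\pi^m})$, it states that
\[
V^\pi(\bar P,\tilde r_{j-1})+Cu(\pi)+C\bar b(\pi)\le\sum_m\mu_mV^{\pi^m}(\bar P,\tilde r_{j-1})+w+\eps .
\]
Use the upper bound in \eqref{eq:sandwich} for $\pi$ and the lower bound for each $\pi^m$. Since $112u(\mu)\le Cu(\mu)\le w$, we obtain
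\begin{equation}\label{eq:master}
\tfrac14g(\mu)+(C-112)\bigl(u(\pi)+\bar b(\pi)\bigr)\le\tfrac94g(\pi)+11\eps+2w\qquad\text{for every }\pi .
\end{equation}
Taking $\pi$ optimal proves the first claim.

If $\tilde r_j$ is computed, then $w\le\eps$. As $C-112\ge18\cdot72$, inequality \eqref{eq:master} gives
\begin{equation}\label{eq:cover}
72\bigl(u(\pi)+\bar b(\pi)\bigr)\le g(\pi)/8+\tfrac{13}{18}\eps .
\end{equation}
Let $z'=\sum_m\mu_m\Phi_1^{\pi^m}(s_1)^T(\tilde r_j-r)\in[-H,H]$ and $Y(\tau)=|\phi(\tau)^T(\tilde r_j-r)-z'|$. On $E^r$, Proposition~\ref{prop:path} applies to every $\pi^m$. Averaging it over $\mu$ gives $\E_{\bar P,\pi}Y\le H\zeta_j+2\bar b(\pi)$. By Lemma~\ref{lem:model}(a) and \eqref{eq:cover},
\[
\E_{P,\pi}Y\le2H\zeta_j+4\bar b(\pi)+72u(\pi)\le\frac{\eps}{2C}+\frac{g(\pi)}8+\frac{13}{18}\eps\le\frac{g(\pi)}8+\eps .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

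Let $\gamma_j=C\beta^2H/\eps_j$ and
\[
\Theta_j=58H^2\Gamma L+2H\kappa_j+2\gamma_j=\Ocal\bigl(\nu HL2^j+H^2\Gamma L\bigr).
\]

\begin{lemma}[Expected Gap of an Episode]\label{lem:gap}
On $\mathbb G$, every episode satisfies
\[
\E[g(\pi_k)\mid\F_{k-1}]\le52\eps_J+104C\,\Theta_{j_k}\E[I_k\mid\F_{k-1}].
\]
\end{lemma}

\begin{proof}
Consider the pass $(k,j)$ with $j=j_k$. Define
\[
Y(\tau)=\sum_hc(s_h,a_h)+\min\{2H^2,\gamma_j\nL{\phi(\tau)}^2\}\in[0,3H^2].
\]
We have $H\zeta_j=\beta^2H/(4\gamma_j)=\eps_j/(4C)$. Hence Lemma~\ref{lem:shaping} gives, for every $\pi$,
\[
V^\pi(\bar P,c+b^\pi)\le\frac{\eps_j}{2C}+\E_{\bar P,\pi}Y .
\]
By \eqref{eq:count}, $Y\le(2H^2+H\kappa_j+\gamma_j)I$. By $E^p$, $\min\{1,\sum_hD^2\}\le\Gamma L\,I$. Lemma~\ref{lem:change}, now with $p=P$ and $p'=\bar P$, yields
\[
\E_{\bar P,\pi}Y\le2\E_{P,\pi}Y+54H^2\,\E_{P,\pi}\min\Bigl\{1,\sum_hD^2\Bigr\}\le\Theta_j\E_{P,\pi}I .
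\]

A trajectory meets each pair $(s,h)$ at most once. So, given $\F_{k-1}$ and $m$, the trajectory $\tau_k$ has the law induced by $\pi^m$. It follows that $\E[g(\pi_k)\mid\F_{k-1}]=g(\mu)$. Averaging the last two displays over $\mu$ also gives
\[
w\le\eps_j/2+C\Theta_j\E[I_k\mid\F_{k-1}].
\]
If $w>\eps_j$, then $w\le2C\Theta_j\E[I_k\mid\F_{k-1}]$, and Lemma~\ref{lem:induction} gives $g(\mu)\le52w$. If $w\le\eps_j$, then $j=J$, and the same lemma gives $g(\mu)\le52\eps_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Regret.} By definition, $K\eps_J\le HL\sqrt{\nu SAK}$. If $J=1$, then $\Reg(K)\le KH=2K\eps_J$ and we are done. Otherwise, on $\mathbb G$, Lemma~\ref{lem:gap} and the events $E^g$ and $E^I$ give
\begin{align*}
\Reg(K)&\le H\sqrt{2KL}+52K\eps_J+104C\cdot16SAL\sum_{j=1}^J\Theta_j\\
&=\Ocal\bigl(HL\sqrt{\nu SAK}+\nu SAHL^22^J+JH^2\Gamma SAL^2\bigr).
\end{align*}
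By \eqref{eq:J} and $J\le L$, this is $\Ocal(HL\sqrt{\nu SAK}+H^2\Gamma SAL^3)$. Lemma~\ref{lem:good} completes the proof of both bounds.

\textbf{Running time.} Each level stores only its transition counts, its matrix $\Lambda$ and the vector $\sum_l\phi(\tau_l)\hat V_l$. An episode has at most $L$ passes, each with $M=\Ocal(d^2L)$. Evaluating $f^\pi$ takes one backward recursion and $HS^2A$ approximate computations of $N(\psi)$. A minimizer for $N(\psi)$ satisfies $\|\psi-x\|_1\le\|\psi\|_1\le2H$, so the search can be confined to $[-4H,4H]^{SA}$. These problems and \eqref{eq:fit} are convex minimizations over cubes, with explicit subgradients. Since $\Lambda\succeq\lambda I$, the ranges of their objectives are polynomial in $S,A,H,L$. Also $1/\zeta_j=\Ocal(\sqrt K)$. Fact~\ref{fact:ellipsoid} and Lemma~\ref{lem:plan} therefore give the stated running time.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

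\begin{proof}
Form $\ell=\lfloor S/H\rfloor\ge S/(2H)$ disjoint cycles of $H$ states, in which every action moves to the next state. The remaining states are absorbing and are never used. Let $n=\lfloor K/\ell\rfloor$, so that $n\ge AH$ and $n\ge K/(2\ell)$. Among the first $\ell n$ episodes, start $n$ in each cycle. We count only the regret of these episodes.

In each cycle, $\lfloor H/2\rfloor$ states give Bernoulli$(1/2)$ rewards for all actions. The others are \emph{decision states}. At each decision state one action, chosen uniformly and independently, has mean $1/2+\theta$, and the rest have mean $1/2$. Here $\theta=\sqrt{AH/(128n)}\le1/4$. Each wrong action at a decision state adds $\theta$ to the regret.

Fix a decision state and the best actions at all the others. Let $\mathbb P_a$ be the law of the interaction when the best action at this state is $a$. Let $\mathbb P_0$ be the law when all its actions have mean $1/2$. Let $N_a$ count the plays of $a$ at this state, so that $\sum_aN_a=n$.

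Put $t=\lfloor H/2\rfloor+1\ge H/2$. Let $p_\theta$ be the law of the sum of $t-1$ fair bits and an independent Bernoulli$(1/2+\theta)$ variable. Then $p_0$ is Binomial$(t,1/2)$, and
\[
\frac{p_\theta(y)}{p_0(y)}=1+2\theta\,\frac{2y-t}{t}\ge\frac12 .
\]
Consequently,
\[
\mathrm{KL}(p_0\,\|\,p_\theta)\le\sum_y\frac{(p_0(y)-p_\theta(y))^2}{p_\theta(y)}\le\frac{8\theta^2}{t}\le\frac{16\theta^2}H .
\]
Given a trajectory that plays $a$ at the fixed state, the score is such a sum plus an independent term with the same law under $\mathbb P_0$ and $\mathbb P_a$. For other trajectories, the two score laws coincide. Data processing and the chain rule give $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le16\theta^2\E_0N_a/H$. By Pinsker's and Jensen's inequalities,
\[
\frac1A\sum_a\E_aN_a\le\frac nA+n\sqrt{\frac{8\theta^2n}{AH}}\le\frac{3n}4 .
\]
Each of the at least $\ell H/2$ decision states thus contributes at least $n\theta/4$ to the average regret. The total is at least
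\[
\frac{\ell Hn\theta}{8}=\frac H8\sqrt{\frac{AH\ell^2n}{128}}\ge\frac H8\sqrt{\frac{SAK}{512}}\ge\frac{H\sqrt{SAK}}{200}.
\]
Some choice of the best actions attains at least this average.
\end{proof}

\section{Change of Measure and Variance Lemmas}

The first lemma is a truncated form of the approximate subadditivity of the squared Hellinger distance \citep{jayram,foster}. We include a proof.

\begin{lemma}[Change of Kernel]\label{lem:change}
Let $p,p'$ be kernels, and let $D^2(s,a)=\sum_{s'}(\sqrt{p(s'\mid s,a)}-\sqrt{p'(s'\mid s,a)})^2$. Let $Y$ be a function of the trajectory with values in $[0,B]$. For every policy $\pi$, each of $\E_{p,\pi}Y$ and $\E_{p',\pi}Y$ is at most twice the other plus
\[
18B\,\E_{p,\pi}\min\Bigl\{1,\sum_hD^2(s_h,a_h)\Bigr\}.
\]
\end{lemma}

\begin{proof}
The affinity of two laws $\mathbb P,\mathbb P'$ is $\sum\sqrt{\mathbb P\mathbb P'}$. Let $\alpha_h(s)$ be one minus the affinity between the laws, under $p$ and $p'$, of the rest of the trajectory from $s_h=s$. Define $\alpha_h(s,a)$ in the same way, given also $a_h=a$. These numbers lie in $[0,1]$ and vanish at $h=H+1$. They satisfy
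\[
\alpha_h(s)=\sum_a\pi_h(a\mid s)\alpha_h(s,a),\qquad
\alpha_h(s,a)=\frac{D^2}2+\sum_{s'}\sqrt{p(s')p'(s')}\,\alpha_{h+1}(s'),
\]
where we suppress $(s,a)$ in $D$, $p$ and $p'$. Let $\bar\alpha$ and $\sigma^2$ be the mean and variance of $\alpha_{h+1}(s')$ under $p$. By Cauchy--Schwarz,
\[
\sum_{s'}\sqrt{pp'}\,\alpha_{h+1}=\bar\alpha\sum_{s'}\sqrt{pp'}+\sum_{s'}\sqrt p\,(\sqrt{p'}-\sqrt p)(\alpha_{h+1}-\bar\alpha)\le\bar\alpha+D\sigma .
\]
The function $F(t)=t+t^2/2$ is convex, increasing and $2$-Lipschitz on $[0,1]$. Moreover, $F(\bar\alpha)=\sum_{s'}p(s')F(\alpha_{h+1}(s'))-\sigma^2/2$. Hence
\[
F(\alpha_h(s,a))\le F(\bar\alpha)+D^2+2D\sigma\le\sum_{s'}p(s')F(\alpha_{h+1}(s'))+3D^2 .
\]
Together with Jensen's inequality over the next action, this shows that
\[
X_h=F(\alpha_h(s_h,a_h))+3\sum_{t<h}D^2(s_t,a_t),\qquad h=1,\dots,H+1,
\]
is a submartingale under $\E_{p,\pi}$, in the filtration that reveals $(s_h,a_h)$ at time $h$.

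Let $Z=\sum_hD^2(s_h,a_h)$. Stop at the first $h\le H$ with $\sum_{t\le h}D^2(s_t,a_t)>1$, or at $H+1$ if there is none. The stopped value equals $3Z$ if $Z\le1$, and is at most $3/2+3$ otherwise. Thus $\alpha_1(s_1)\le\E_{p,\pi}X_1\le\frac92\E_{p,\pi}\min\{1,Z\}$.

The two trajectory laws $\mathbb P,\mathbb P'$ satisfy $\sum_\tau(\sqrt{\mathbb P}-\sqrt{\mathbb P'})^2=2\alpha_1(s_1)$. Multiply the inequality $\mathbb P\le2\mathbb P'+2(\sqrt{\mathbb P}-\sqrt{\mathbb P'})^2$ by $Y$ and sum over $\tau$. Doing the same with the two laws exchanged completes the proof.
\end{proof}

The second lemma is a version of the total-variance argument used in tabular RL \citep{azar,zhang21}.

\begin{lemma}[Total Variance]\label{lem:variance}
Let $U_1,\dots,U_{H+1}$ map states to $[0,H]$, and let $\ell_h(s,a)\ge0$. Suppose that $U_h(s)\le\sum_a\pi_h(a\mid s)(\ell_h+pU_{h+1})(s,a)$ for all $h\le H$ and all $s$. Then
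\[
\E_{p,\pi}\sum_h\Var_pU_{h+1}\le\|U_{H+1}\|_\infty^2+2H\,\E_{p,\pi}\sum_h\ell_h .
\]
\end{lemma}

\begin{proof}
Let $\bar U_h(s)=\sum_a\pi_h(a\mid s)\,pU_{h+1}(s,a)\in[0,H]$. By Jensen's inequality and a shift of the index, the left side is at most
\[
\E_{p,\pi}\sum_h\bigl(U_{h+1}(s_{h+1})^2-\bar U_h(s_h)^2\bigr)\le\|U_{H+1}\|_\infty^2+\E_{p,\pi}\sum_h\bigl(U_h(s_h)^2-\bar U_h(s_h)^2\bigr).
\]
Finally, $U_h(s)^2-\bar U_h(s)^2\le2H\max\{U_h(s)-\bar U_h(s),0\}\le2H\sum_a\pi_h(a\mid s)\ell_h(s,a)$.
\end{proof}

\section{Cumulative Information Bound}

\begin{lemma}\label{lem:potential}
For every level $j$, it always holds that $\sum_{k:j_k=j}I_k\le6SAL$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:ls}(b), the first terms of the $I_k$ sum to at most $2SA\log(1+KH)\le2SAL$. For the second terms, let $y(s,a)=\phi(\tau_k)(s,a)/(1+n(s,a))$. Using $1+n\le2(n\vee1)$ and $\min\{1,t\}\le2\log(1+t)$,
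\[
\min\Bigl\{1,\sum_h\frac1{n(s_h,a_h)\vee1}\Bigr\}\le4\log\Bigl(1+\sum_{s,a}y(s,a)\Bigr)\le4\sum_{s,a}\log(1+y(s,a)).
\]
Each $\log(1+y(s,a))$ is the increase of $\log(1+n(s,a))$ caused by episode $k$. The sum over the episodes of level $j$ therefore telescopes to at most $4SA\log(1+KH)\le4SAL$.
\end{proof}

\section{Useful Results}

\begin{fact}[\citealp{abbasi}, Theorem 2 and Lemma 11]\label{fact:ls}
Let $x_1,x_2,\dots\in\R^m$ have Euclidean norm at most $H$, and let $\Lambda_k=\lambda I+\sum_{l\le k}x_lx_l^T$.
\begin{enumerate}
\item[(a)] Suppose that $x_k$ is predictable and $y_k=x_k^Tr+\eta_k$, where $\eta_k$ is adapted, conditionally centered and conditionally $\sigma$-sub-Gaussian. Let $\hat r_k=\Lambda_k^{-1}\sum_{l\le k}x_ly_l$. With probability at least $1-\delta'$, for all $k$,
\[
\|\hat r_k-r\|_{\Lambda_k}\le\sigma\sqrt{m\log\frac{1+kH^2/\lambda}{\delta'}}+\sqrt\lambda\,\|r\|_2 .
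\]
\item[(b)] $\sum_{k\le K}\min\{1,\|x_k\|^2_{\Lambda_{k-1}^{-1}}\}\le2m\log\bigl(1+KH^2/(\lambda m)\bigr)$.
\end{enumerate}
We use both parts with $m=SA\ge2$.
\end{fact}

\begin{fact}[\citealp{audibert}, Theorem 1]\label{fact:bernstein}
Let $X_1,\dots,X_n$ be i.i.d.\ in $[0,H]$, with empirical mean $\bar X$ and empirical variance $v=\frac1n\sum_i(X_i-\bar X)^2$. With probability at least $1-3e^{-L}$,
\[
|\bar X-\E X_1|\le\sqrt{2vL/n}+3HL/n .
\]
\end{fact}

\begin{fact}[Ellipsoid method; see \citealp{bubeck}, Section 2.2]\label{fact:ellipsoid}
Consider an ellipsoid in $\R^m$ and a half-space whose boundary passes through its center. In $\Ocal(m^2)$ operations one can compute an ellipsoid that contains their intersection and has at most $e^{-1/(2m+2)}$ times the original volume. Moreover, a convex function on a cube or a standard simplex in $\R^m$, whose values lie in an interval of length $R$, can be minimized deterministically to additive accuracy $\zeta$. This takes $\mathrm{poly}(m,\log(2+R/\zeta))$ operations and evaluations of the function and a subgradient.
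\end{fact}

\end{document}
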